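# Integer Programs with Two Variables per Inequality and Two Lot Sizes, with an Application to Multi-Stage Direct Shipments

Claude

*Autonomous unpublished manuscript*

## Abstract

When goods move only in full loads, the cumulative quantity carried on a lane is a multiple of the ship size. A stock filled by one lane and emptied by another constrains the difference of two such quantities. We study the resulting systems, in which the variables are bounded, the inequalities have the form $\pm y_i\pm y_k\ge b$, and each variable is either continuous or a multiple of a lot size. If at most two distinct lot sizes occur, we decide feasibility in polynomial time, for any number of variables, any constraint graph and any sizes written in binary. If all inequalities are differences, we also find the componentwise least solution. This yields optimal full-load plans in polynomial time for serial and assembly chains with any number of stages and periods, provided that each lane has one ship size, two sizes occur overall, and costs are linear and non-speculative. We also show that a single variable with a third lot size makes feasibility NP-complete, and that planning is NP-complete for a serial chain with three lanes. Finally, with two lot sizes, minimizing an arbitrary linear function over difference constraints is NP-hard.

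**Keywords:** general integer variables, two variables per inequality, bound propagation, full-load shipments, supply chain planning

## 1 Introduction

This paper is concerned with mixed integer systems of the form

$$
\begin{aligned}
&\pm y_i\pm y_k\ge b &&\text{(finitely many such inequalities, } i\ne k),\\
&\underline y_i\le y_i\le \overline y_i &&\text{for } i\in V_R\cup V_I,\\
&y_i\in\mathbb R &&\text{for } i\in V_R,\\
&y_i\in a_i\mathbb Z &&\text{for } i\in V_I,
\end{aligned}\tag{1}
$$

where all data are integers written in binary. The positive number $a_i$ is the *lot size* of $y_i$. Writing $y_i=a_ix_i$ turns (1) into a program with general integer variables and two variables per inequality. We call (1) *monotone* if every inequality is a difference constraint $y_k\ge y_i+b$. The solutions are then closed under componentwise minimum, so a feasible system has a *least solution*.

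We were led to (1) by the inventory-production-distribution problem of Lejeune and Margot [15], in which ships of different sizes make direct, full-load trips. They attribute the difficulty of that problem to the general integer variables that count the trips, and they derive cover inequalities for a knapsack row containing one such variable. Their cuts help, but their instances were still not solved to optimality in four hours. Their work raises the question of when general integer trip counts really make a multi-stage plan hard to compute. A single row cannot answer it, since the stocks tie together the trip counts of different stages and periods. System (1) describes these ties.

The two extreme cases of (1) are well understood. With one lot size, it is a unit two-variable system, and feasibility can be decided in polynomial time [13]. With an unbounded number of lot sizes, feasibility is NP-complete even for monotone systems, by the work of Lagarias [14]; see also [4, 7]. For general two-variable systems there are algorithms whose running time is polynomial in the *range* of the variables [3, 11, 12]. We are not aware of a polynomial algorithm for two arbitrary lot sizes. Such systems have unbounded dimension, treewidth and subdeterminants.

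We determine how the complexity of feasibility depends on the number of lot sizes, and we show what happens when an objective is added.

- **Two lot sizes.** Feasibility of (1) can be decided in polynomial time (Theorem 4.7). The least solution of a monotone system can be found in polynomial time (Theorem 4.6), and it minimizes every nondecreasing objective.
- **Three lot sizes.** Feasibility of monotone systems is NP-complete, even if the third size is used by only one variable (Theorem 5.3).
- **Two lot sizes and costs of both signs.** Linear optimization over monotone systems is NP-hard (Theorem 5.4).

The first result solves full-load planning problems with any number of stages and two ship sizes, when costs are non-speculative and each stock has one inflow and at most one outflow (Corollary 5.1). It does not cover carriers shared among lanes or stocks drawn by many lanes, both of which occur in the industrial instances of [15].

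The algorithm is an accelerated bound propagation. Plain propagation can take exponentially many steps. We show that on every scale there are regularly occurring positions, called *landmarks*, around which propagation behaves in only polynomially many ways. These behaviors can be tabulated one scale after another, and with the tables a polynomial number of steps suffices.

Section 2 describes the planning problem. Section 3 reduces monotone systems to a normal form and introduces chains of implications. Section 4 gives the algorithm and compares it with earlier methods. Section 5 contains the application and the two hardness results, and Section 6 concludes.

## 2 Problem Description

We consider periods $t=1,\dots,T$, a set of operations $k$, and a set of stocks $s$. An operation is either a production line, whose output is continuous, or a shipping lane, which moves full loads of size $e[k]$. Stock $s$ is fed by one operation $f(s)$ and drawn by at most one other operation $g(s)$. An operation may feed and draw several stocks. Serial chains and assembly trees are special cases.

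Let $v[k,t]$ be the volume of operation $k$ in period $t$, and let $z[s,t]$ be the ending inventory. The initial inventories $z[s,0]$ and the demands $d[s,t]$ are given. The problem is

$$\min\ \sum_{k,t}c[k,t]\,v[k,t]+\sum_{s,t}h[s,t]\,z[s,t]\tag{2}$$

subject to

$$z[s,t]=z[s,t-1]+v[f(s),t]-v[g(s),t]-d[s,t],\tag{3}$$

$$z^{\min}[s,t]\le z[s,t]\le z^{\max}[s,t],\tag{4}$$

$$0\le v[k,t]\le v^{\max}[k,t],\tag{5}$$

$$v[k,t]\in e[k]\,\mathbb Z\quad\text{for every lane }k.\tag{6}$$

The term $v[g(s),t]$ is omitted if no operation draws from $s$. Constraints (4) express storage limits, safety stocks and terminal inventory requirements. Constraints (5) express production capacities, the time available to a dedicated carrier, and periods in which a port is closed.

The costs are *non-speculative* if, with $c[k,T+1]=0$,

$$c[k,t]+\sum_{s:f(s)=k}h[s,t]\ \ge\ c[k,t+1]+\sum_{s:g(s)=k}h[s,t]\qquad\text{for all }k,t.\tag{7}$$

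In other words, doing an operation early never saves money. This holds, for instance, if the unit costs of the operations are nonnegative and constant over time, and no operation lowers the holding cost of the material that it processes.

Let $y[k,t]=v[k,1]+\dots+v[k,t]$. By (3), $z[s,t]$ equals $y[f(s),t]-y[g(s),t]$ plus a constant. Hence (3)–(6) is a monotone system (1) whose lot sizes are the ship sizes. Condition (7) says exactly that every $y[k,t]$ has a nonnegative coefficient in (2).

## 3 Phase Constraints and Chains

Throughout Sections 3 and 4, the lot sizes belong to $\{e_1,e_2\}$, with $e_1\ge e_2$.

Continuous variables can be removed by Fourier–Motzkin elimination. Each elimination produces only bounds and inequalities of the form in (1), and it preserves monotonicity. We keep the strongest inequality for each left-hand side, so the system stays of quadratic size. Each elimination at most doubles the largest constant and the common denominator. In a monotone system, the least values of the eliminated variables are recovered in reverse order, each as the largest of its lower bounds.

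We therefore assume that $V_R=\emptyset$. We round right-hand sides up to integers and round bounds inward to multiples of the lot sizes.

### 3.1 Elimination of the Smaller Lot Size

**Definition 3.1** *The* phase *of an integer $\theta$ is the residue of $e_1\theta$ modulo $e_2$. Let $I$ be a possibly empty set of cyclically consecutive residues. Put $\chi_I(\theta)=1$ if the phase of $\theta$ lies in $I$, and $\chi_I(\theta)=0$ otherwise. For an integer $\delta$, the* phase constraint *$(i,k,\delta,I)$, where $i=k$ is allowed, is*

$$x_k\ \ge\ x_i+\delta+\chi_I(x_i).\tag{8}$$

The right-hand side of (8) is a nondecreasing function of the integer $x_i$.

**Lemma 3.2** *Finding the least solution of a monotone system (1) with two lot sizes reduces in polynomial time to finding the least integer solution of a system of phase constraints with bounds $\underline x\le x\le\overline x$.*

**Proof.** Call the variables of size $e_1$ large, write them as $e_1x_i$, and call the others small. A constraint between two large variables becomes a phase constraint with $I=\emptyset$.

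In a constraint between two small variables, round $b$ up to a multiple of $e_2$. View these constraints as arcs of length $b$. If they contain a cycle of positive length, the system is infeasible. Otherwise, let $D(j,j')$ be the length of a longest path from $j$ to $j'$, with $D(j,j)=0$ and $D(j,j')=-\infty$ if there is no path.

Fix $x$. Let $\lambda_j(x)$ be the maximum of $\underline y_j$ and of the numbers $e_2\lceil(e_1x_i+b)/e_2\rceil$, taken over the constraints $y_j\ge e_1x_i+b$. The least values of the small variables that satisfy all constraints bounding them from below are

$$\hat y_{j'}(x)=\max_j\,\{\lambda_j(x)+D(j,j')\}.$$

These values are nondecreasing in $x$. It remains to require that $\hat y(x)$ satisfy the upper bounds and the constraints leading from small to large variables. Expanding the maxima gives polynomially many conditions. Each is an inequality between constants, a bound on one $x_i$, or of the form

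$$e_1x_k\ \ge\ e_2\lceil(e_1x_i+b)/e_2\rceil+b'\ =\ e_1x_i+b+b'+r,$$

where $r\in\{0,\dots,e_2-1\}$ is the residue of $-e_1x_i-b$.

Put $\delta=\lceil(b+b')/e_1\rceil$. Since $r<e_1$, the last condition reads $x_k\ge x_i+\delta+1$ if $r>e_1\delta-b-b'$, and $x_k\ge x_i+\delta$ otherwise. This is a phase constraint. If $x$ is the least solution of the new system, then $(e_1x,\hat y(x))$ is the least solution of (1). □

From now on, $n$ is the number of variables $x_i$, and we may assume $\underline x\le\overline x$. For all $i\ne k$, we add the redundant constraint $(i,k,\underline x_k-\overline x_i,\emptyset)$. We view each constraint $(i,k,\delta,I)$ as an arc of length $\delta$. A cycle of positive length proves infeasibility.

Otherwise, let $L(i,k)$ be the length of a longest path from $i$ to $k$. It is finite, and

$$L(i,i)=0,\qquad L(i,k)+L(k,k')\le L(i,k').\tag{9}$$

For all $i,k$, we add the implied constraint $(i,k,L(i,k),\emptyset)$. Let $N$ be the resulting number of constraints.

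### 3.2 Chains

A *point* is a pair $(i,\theta)$ consisting of an index $i$ and an integer height $\theta$. It stands for the bound $x_i\ge\theta$, and it is *below* a vector $x$ if this bound holds.

**Definition 3.3** *There is a* step *from $(i,\theta)$ to $(k,\theta')$ if $\theta'\le\theta+\delta+\chi_I(\theta)$ for some constraint $(i,k,\delta,I)$. A* chain *is a finite sequence of points joined by steps. We say that:*

- *a chain has* width at most $w$ *if any two of its points with the same index differ in height by less than $w$;*
- *a chain is* ascending *if its points with any given index have strictly increasing heights;*
- *the* excess *of $z=(k,\theta')$ over $p=(i,\theta)$ is $\operatorname{ex}_p(z)=\theta'-\theta-L(i,k)$.*

If the first point of a chain is below a solution, then so are all its points. Steps may waste height. In particular, there is a step from $(i,\theta)$ to $(i,\theta')$ whenever $\theta'\le\theta$. A step remains a step if its starting point is raised.

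**Lemma 3.4** *Let $p$ be a point.*

(a) *For all points $p',z$, we have $\operatorname{ex}_p(z)\le\operatorname{ex}_p(p')+\operatorname{ex}_{p'}(z)$. A step raises the excess over $p$ by at most 1.*

(b) *In a chain from $p$ of width at most $w$, every point has excess less than $nw$ over $p$.*

(c) *Every chain from $p$ has a subsequence that is an ascending chain from $p$ and ends with the same index at the same or a greater height.*

(d) *If a chain from $p$ ends with nonnegative excess over $p$, it has a subsequence that is a chain with the same ends and in which all excesses are nonnegative.*

**Proof.** (a) The inequality follows from (9). A step from $p'$ to $z$ has $\operatorname{ex}_{p'}(z)\le1$, because $\delta\le L(i,k)$ for every constraint $(i,k,\delta,I)$.

(b) It suffices to treat the last point. Move from $p$ to the last point with the same index, which raises the excess by at most $w-1$. Take the next step, move to the last point with the new index, and continue. No index is treated twice, so the final excess is at most $n(w-1)+n-1$.

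(c) Suppose that $(k,\theta)$ is followed later by $(k,\theta')$ with $\theta'\le\theta$. Delete the points after $(k,\theta)$ up to and including $(k,\theta')$. The result is still a chain. Repeat as long as possible.

(d) Let $z$ be the last point of excess at most 0. Either $z$ ends the chain or its successor has positive excess. In both cases $\operatorname{ex}_p(z)=0$, using (a) in the second. Thus there is a step from $p$ to $z$, and the points between them can be deleted. □

For $p=(i,\theta)$ and an integer $R\ge0$, we define a vector $C_R(p)$. Its $k$-th entry is the greatest height at index $k$ reached by a chain from $p$ in which all excesses over $p$ are at most $R$. This entry lies between $\theta+L(i,k)$ and $\theta+L(i,k)+R$. Every point below $C_R(p)$ is the end of such a chain. We write $\mathbf 1$ for the vector of ones.

**Lemma 3.5** *Let $p=(i,\theta)$ and $p'=(i,\theta')$. Suppose that*

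$$\chi_I(\theta+L(i,k)+j)=\chi_I(\theta'+L(i,k)+j)\tag{10}$$

*for all constraints $(k,k',\delta,I)$ and all $j=0,\dots,R$. Then $C_r(p')=C_r(p)+(\theta'-\theta)\mathbf 1$ for $0\le r\le R$.*

**Proof.** By Lemma 3.4(d), each entry of $C_r(p)$ is attained by a chain with excesses in $[0,r]$. By (10), adding $\theta'-\theta$ to all its heights gives a chain from $p'$ with the same excesses. The converse is symmetric. □

## 4 Solution Method

We work on levels $m=1,2,\dots$ and put $r_m=n2^m$. The only outside tool is the theorem of Lenstra [16]: integer linear programs with a fixed number of variables can be solved in polynomial time.

### 4.1 Landmarks

Fix a level $m$ and an index $i$. A *boundary* of $I$ is a residue $\beta$ such that exactly one of $\beta-1$ and $\beta$ lies in $I$. There are at most two boundaries. Let $\Gamma$ consist of 0 and the residues $\beta-e_1L(i,k)$, where $(k,k',\delta,I)$ is a constraint and $\beta$ is a boundary of $I$.

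**Definition 4.1** *The* cut points *are the residues $\gamma-e_1j$ modulo $e_2$, with $\gamma\in\Gamma$ and $0\le j\le2r_m$. A cut point is* marked *if it has such a representation in which $2^{m-1}$ divides $j$. A* cell *consists of a cut point and the residues that follow it, up to but excluding the next cut point. A cell is* marked *if it starts at a marked cut point. The point $(i,\theta)$ is a* landmark of level $m$ *if the phase of $\theta$ lies in a marked cell.*

Each function in (10), for $j\le 2r_m$, depends only on the phase of $\theta$ and can change value only at a cut point. Hence (10) holds with $R=2r_m$ whenever the phases of $\theta$ and $\theta'$ lie in the same cell. There may be exponentially many cells, but the marked ones will suffice.

**Lemma 4.2** *For every level $m$ and index $i$:*

(a) *there are at most $(2N+1)(4n+1)$ marked cells;*

(b) *among any $2^{m-1}$ consecutive heights, there is a landmark;*

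(c) *the marked cells, and the highest landmark not exceeding a given height, can be computed in time polynomial in $m$, the input size and the encoding length of that height.*

**Proof.** Put $w=2^{m-1}$. Part (a) follows from $|\Gamma|\le2N+1$ and $2r_m=4nw$.

For (b), fix $\theta$. Let its phase be $c+g$, where $c=\gamma-e_1j$ is the first element of its cell and $0\le g<e_2$. For $s\ge0$, consider the set of residues

$$A_s=\{c-e_1s+1,\ \dots,\ c-e_1s+g\}.$$

The phase of $\theta-s$ is $c-e_1s+g$, and $A_0$ contains no cut point. Let $s^*\in\{0,\dots,w-1\}$ be such that $w$ divides $j+s^*$. Since $w$ divides $2r_m$, we have $j+s^*\le2r_m$. Thus $c-e_1s^*$ is a marked cut point. If $A_{s^*}$ contains no cut point, then $(i,\theta-s^*)$ is a landmark.

Otherwise, take the smallest $s$ for which $A_s$ contains a cut point, so that $1\le s\le s^*$. Let $c'=\gamma'-e_1j'$ be the last cut point in $A_s$. The residue $c'+e_1$ lies in $A_{s-1}$, so it is not a cut point. This forces $j'=0$, and therefore $c'$ is marked. The cell containing the phase of $\theta-s$ starts at $c'$, so $(i,\theta-s)$ is a landmark.

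For (c), the cell starting at $c$ has length equal to the least $g\ge1$ such that $c+g=\gamma-e_1j+e_2\nu$ for some $\gamma\in\Gamma$, $0\le j\le2r_m$ and integer $\nu$. For each $\gamma$, this is an integer program in three variables. The highest $\theta\le\theta_0$ with phase in this cell is found by maximizing $\theta$ subject to $\theta\le\theta_0$ and $c\le e_1\theta-e_2\nu\le c+g-1$. We take the best result over the marked cells. □

### 4.2 Jump Tables

**Definition 4.3** *A* jump table of level $m$ *assigns to every landmark $p$ of level $m$ an integer vector $J_m(p)$ such that*

$$C_{r_m}(p)\ \le\ J_m(p)\ \le\ C_{2r_m}(p).\tag{11}$$

Suppose that (11) holds for a landmark $p=(i,\theta)$, and that the phase of $\theta'$ lies in the same cell. By Lemma 3.5, the vector $J_m(p)+(\theta'-\theta)\mathbf 1$ satisfies (11) for $(i,\theta')$. A table is therefore stored as one vector for each index and each marked cell that contains a phase.

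Suppose that the tables of levels $1,\dots,m$ are known. Let $x\le U$ be integer vectors; we call $U$ the *ceiling*. A *round of order $m$* performs the following operations.

1. Set $x'=x$.
2. For each constraint $(i,k,\delta,I)$, replace $x'_k$ by $\max\{x'_k,\ x_i+\delta+\chi_I(x_i)\}$.
3. For each index $i$ and each level $s\le m$, find the highest landmark $p$ of level $s$ and index $i$ that is below $x$. Replace $x'$ by $\max\{x',J_s(p)\}$.
4. Replace $x$ by $\min\{x',U\}$.

Maxima and minima are componentwise. A round takes polynomial time and never decreases $x$. A round of order 0 is one pass of plain bound propagation.

The next lemma is the central step. Doubling the width of a chain costs only two additional rounds.

**Lemma 4.4** *Let $0\le s\le m$. Consider a chain of width at most $2^s$ whose points are all below $U$ and whose first point is below $x$. After $n+2s$ rounds of order $m$, all its points are below $x$.*

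**Proof.** If a point of the chain is below $x$, then its successor is below $x$ one round later. We use induction on $s$.

For $s=0$, apply Lemma 3.4(c) to any initial segment of the chain. An ascending chain of width at most 1 has at most $n$ points, so $n$ rounds suffice.

Let $s\ge1$. We may assume that the chain does not have width at most $2^{s-1}$. Take the shortest initial segment that does not. Without its last point, this segment has width at most $2^{s-1}$. Hence all its points are below $x$ after $n+2(s-1)+1$ rounds.

The segment contains points $(k,\theta)$ and $(k,\theta')$ with $\theta'-\theta\ge2^{s-1}$. Let $p$ be the highest landmark of level $s$ and index $k$ that is now below $x$. By Lemma 4.2(b), $p$ has height at least $\theta$, so there is a step from $p$ to $(k,\theta)$.

Consider the part of the chain from $(k,\theta)$ onward. By Lemma 3.4(b), its points have excess less than $r_s$ over $(k,\theta)$, and hence also over $p$. They are therefore below $C_{r_s}(p)\le J_s(p)$. The next round puts them below $x$. The earlier points belong to the initial segment and are already below $x$. □

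**Lemma 4.5** *Given the jump tables of levels $1,\dots,m-1$, a jump table of level $m$ can be computed in time polynomial in $m$ and the input size.*

**Proof.** For each index $i$ and each marked cell that contains a phase, choose a landmark $p=(i,\theta)$ in that cell with $-e_2<\theta\le0$. Start from

$$x_k=\theta+L(i,k),\qquad U_k=\theta+L(i,k)+r_m\qquad(k=1,\dots,n).$$

Perform $(2n^2+1)(n+2m)$ rounds of order $m-1$, and let $J_m(p)$ be the final vector $x$. We verify (11).

For the upper bound, we show that $x\le C_{2r_m}(p)$ is preserved by each round. Let $p'$ be a point below $x$. It is the end of a chain from $p$ with excesses at most $2r_m$, and $\operatorname{ex}_p(p')\le r_m$ because $x\le U$. A step from $p'$ reaches excess at most $r_m+1\le 2r_m$.

If $p'$ is a landmark of level $s<m$, each point below $J_s(p')$ ends a chain from $p'$ with excesses at most $2r_s\le r_m$ over $p'$. By Lemma 3.4(a), the excesses of this chain over $p$ are at most $2r_m$. Thus both kinds of update preserve the bound.

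For the lower bound, Lemma 3.4(d) and (c) show that each entry of $C_{r_m}(p)$ is attained by an ascending chain with excesses in $[0,r_m]$. This chain lies below $U$. Cut it greedily, from its start, into maximal pieces of width at most $2^{m-1}$.

Each piece except the last, extended by the next point, contains a rise of at least $2^{m-1}$ at some index. Since the chain is ascending, the rises at a given index do not overlap. Their total is at most $r_m=2n\cdot2^{m-1}$. Hence there are at most $2n^2+1$ pieces.

By Lemma 4.4, a piece and the step leaving it need at most $n+2(m-1)+1$ rounds. The whole chain is therefore below the final $x$. □

### 4.3 Monotone Systems

**Theorem 4.6** *Given a monotone system (1) with at most two distinct lot sizes, one can find its least solution, or determine that it is infeasible, in polynomial time.*

**Proof.** By Section 3, it suffices to treat phase constraints. Let $m\ge1$ be the least integer with $2^m\ge\max_k(\overline x_k-\underline x_k)+2$. Compute the tables of levels $1,\dots,m$ by Lemma 4.5. Start from $x=\underline x$ with ceiling $U=\overline x+\mathbf 1$, and perform $n+2m$ rounds of order $m$. All numbers that occur have polynomial encoding length, so this takes polynomial time.

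By the upper bound in (11), every update is justified by a chain. Hence every solution is at least $x$ throughout. If the final $x$ violates $x\le\overline x$, the system is infeasible.

Suppose that $x\le\overline x$. For the analysis only, let $x^\circ$ be the vector obtained from $\underline x$ by rounds of order 0, with the same ceiling, repeated until nothing changes. By induction on these rounds, each point $(k,x^\circ_k)$ ends a chain that starts at some $(i,\underline x_i)$ and stays between $\underline x$ and $U$. This chain has width at most $2^m$. Lemma 4.4 gives $x^\circ\le x\le\overline x$.

Thus $x^\circ$ is strictly below the ceiling in every entry. Since a round does not change it, it satisfies every constraint. As every solution is at least $x$, we conclude that $x=x^\circ$ is the least solution. □

### 4.4 Systems with Arbitrary Signs

**Theorem 4.7** *Given any system (1) with at most two distinct lot sizes, one can find a solution, or determine that it is infeasible, in polynomial time.*

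**Proof.** Call $y_i$ and $-y_i$ *literals*, so that each inequality has the form $z+z'\ge b$ for two literals. A box is given by a lower bound $\lambda_z$ for every literal $z$, which is a multiple of the lot size. The upper bound of $z$ is $-\lambda_{-z}$. Call a box *consistent* if it is nonempty and, for each inequality $z+z'\ge b$,

$$\lambda_z\ge\lambda_{-z'}+b,\qquad\lambda_{z'}\ge\lambda_{-z}+b.\tag{12}$$

Given a box $B$, require (12) and require each $\lambda_z$ to lie in the range of $z$ on $B$. This is a monotone system with the same lot sizes. Every solution of (1) in $B$ gives a solution of it, by taking $\lambda_z$ to be the value of $z$. Theorem 4.6 therefore either shows that $B$ contains no solution, or produces a consistent sub-box containing all solutions in $B$.

If (1) is feasible, then *every* consistent box within the original bounds contains a solution. To see this, take any solution and move each coordinate to the nearest value in the box. Consider an inequality $z+z'\ge b$. If neither literal decreases, it still holds. If $z$ decreases, its new value is $-\lambda_{-z}$, and the new value of $z'$ is at least $\lambda_{z'}$. The inequality then holds by (12). The case of $z'$ is symmetric.

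Start with a consistent sub-box of the original bounds. While the box is not a single point, split the range of some variable in half and apply the procedure above to both halves. If neither yields a consistent box, then (1) is infeasible. Otherwise, continue with one that does. After polynomially many splits the box is a point, and by (12) this point is a solution. □

### 4.5 Comparison with Other Methods

The algorithms of Hochbaum and Naor [12], Hochbaum et al. [11] and Bar-Yehuda and Rawitz [3] accept arbitrary coefficients, but their running times grow with the range of the variables. For example, take $e_1=a+1$, $e_2=a$, and require $y_1=y_2\ge1$ with $y_1\in e_1\mathbb Z$ and $y_2\in e_2\mathbb Z$. The least solution is $a(a+1)$, and plain propagation needs order $a$ passes to reach it. Lenstra's theorem disposes of this example, but not of a system with an unbounded number of interacting cycles. Bordeaux et al. [4] show that the fixed point of propagation is NP-hard to compute for general two-variable inequalities.

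Conforti et al. [5] study extended formulations for difference constraints with continuous variables and one lot size. Polynomial algorithms for lot sizing with a fixed number of capacity values [1, 18, 20] allow concave costs, which we do not, but their quantities are continuous. Akbalik and Rapine [2] treat batch deliveries on a single link and give a polynomial algorithm for two modes with divisible sizes.

Three of our ingredients have known sources. The argument in Lemma 4.2(b) is of the kind used for the three-distance theorem and its extension by Liang [17]. Storing the outcome of a local computation on doubling scales recalls Gosper's method for cellular automata [10]. The passage from Theorem 4.6 to Theorem 4.7 is the 2-satisfiability technique of Even, Itai and Shamir [8], as used for integer programs in [3, 11].

## 5 Application and Limits

### 5.1 Two Ship Sizes

**Corollary 5.1** *If the lanes use at most two distinct ship sizes, the feasibility of (3)–(6) can be decided in polynomial time. If the costs also satisfy (7), an optimal plan can be found in polynomial time.*

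**Proof.** Apply Theorem 4.6 to the cumulative variables of Section 2. Under (7), the objective is nondecreasing in these variables, so the least solution is optimal. □

The numbers of operations, stocks and periods are all part of the input. By Theorem 4.7, feasibility remains polynomial if a stock may instead have two inflows and no outflow, or two outflows and no inflow.

The maintenance rule of [15] requires every carrier to be idle for at least one period. For a fixed number of lanes, each with its own carrier, it can be added by enumerating the idle periods.

### 5.2 Binary Choices from Two Lot Sizes

Both hardness proofs use a continued fraction whose convergents have prescribed residues. A device of this kind was used by Nguyen and Pak [19].

**Lemma 5.2** *Given integers $K\ge6$, $M\ge1$ and $\omega_0,\dots,\omega_n$, one can compute in polynomial time integers $e_1>e_2>0$ and positive integers $q_j$, $p_j$ and $\eta_j=e_1q_j-e_2p_j$, for $0\le j\le n$, such that:*

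(a) *$q_j\equiv\omega_j\pmod M$, $\ q_n\ge K$ and $5\eta_n\le e_2$;*

(b) *$q_{j-1}\ge Kq_j$ and $\eta_j\ge K\eta_{j-1}$ for $j\ge1$;*

(c) *the only integer pairs $(X,Y)$ with $0\le X\le q_j$ and $|e_1X-e_2Y|\le3\eta_j$ are $(0,0)$ and $(q_j,p_j)$.*

**Proof.** Put $\ell=2n+3$, $(Q_0,P_0)=(0,-1)$ and $(Q_1,P_1)=(1,1)$. For $1\le s<\ell$, put

$$(Q_{s+1},P_{s+1})=k_s(Q_s,P_s)-(Q_{s-1},P_{s-1}),\qquad K<k_s\le K+M.$$

For even $s$, choose $k_s\equiv0\pmod M$. Then $Q_s\equiv\pm1\pmod M$ for all odd $s$. For odd $s$, we can therefore choose $k_s$ to give $Q_{s+1}$ any residue. Set

$$(q_j,p_j)=(Q_{2(n+1-j)},P_{2(n+1-j)}),\qquad(e_2,e_1)=(Q_\ell,P_\ell),$$

and choose the residues as required in (a).

By induction, $Q_{s+1}\ge KQ_s$, $\ P_s>Q_s$ for $s\ge2$, and $P_{s+1}Q_s-Q_{s+1}P_s=1$. In particular, $p_j$ and $q_j$ are coprime.

The numbers $H_s=e_1Q_s-e_2P_s$ obey the same recurrence, with $H_\ell=0$ and $H_{\ell-1}=1$. Thus $H_{s-1}\ge KH_s$, and for $1\le s<\ell$,

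$$e_2=Q_sH_{s-1}-Q_{s-1}H_s\ge(K-1)Q_sH_s.$$

This gives (a), (b) and $5q_j\eta_j\le e_2$. For a pair as in (c),

$$e_2\,|p_jX-q_jY|=|q_j(e_1X-e_2Y)-\eta_jX|\le4q_j\eta_j<e_2.$$

Hence $p_jX=q_jY$, and (c) follows from coprimality. □

Put $W_0=0$ and $W_j=\eta_1+\dots+\eta_j$, so that $W_j\le2\eta_j$. Consider integer variables with $X_0=Y_0=0$ and

$$0\le X_j-X_{j-1}\le q_j,\qquad0\le e_1X_j-e_2Y_j\le W_j\qquad(j=1,\dots,n).\tag{13}$$

In the variables $e_1X_j$ and $e_2Y_j$, this is a monotone system with two lot sizes. Applying Lemma 5.2(c) to the successive increments shows that its solutions are exactly

$$(X_j,Y_j)=\sum_{i=1}^{j}\xi_i\,(q_i,p_i),\qquad\xi\in\{0,1\}^n.\tag{14}$$

### 5.3 Three Lot Sizes

**Theorem 5.3** *Feasibility of monotone systems (1) with three lot sizes is NP-complete, even if one of the sizes is used by a single variable. Feasibility of (3)–(6) is NP-complete for a serial chain of three lanes, even with $z^{\min}=0$ and storage capacities that are constant over time.*

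**Proof.** Both problems are in NP. We reduce from Subset Sum [9]: given positive integers $w_1,\dots,w_n$ and $B$, is $\sum_j\xi_jw_j=B$ for some $\xi\in\{0,1\}^n$?

Apply Lemma 5.2 with $K=6$, $M=1+B+\sum_jw_j$, $\omega_0=0$ and $\omega_j=w_j$ for $j\ge1$. By (14), the answer is yes if and only if (13) has a solution with

$$X_n\equiv B\pmod M.\tag{15}$$

Condition (15) is expressed by $e_1X_n-y=e_1B$, with one variable $y\in Me_1\mathbb Z$. This proves the first claim.

For the second claim, let lanes 1, 2, 3 have sizes $Me_1$, $e_1$, $e_2$. Lane $k$ feeds stock $k$, and lanes 2 and 3 draw from stocks 1 and 2, respectively. There are $2n+2$ periods. A lane is closed, and a demand is zero, unless stated otherwise.

Stock 3 starts empty and has capacity $e_2\sum_{j\ge1}p_j$. Stock 2 starts empty and has capacity $W_n<e_1$. For $j=1,\dots,n$:

- in period $2j-1$, lane 2 may carry up to $q_j+1$ loads, lane 3 may carry up to $p_j$ loads, and the demand at stock 2 is $e_1-W_n+W_j$;
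- in period $2j$, the demand at stock 2 is $W_n-W_j$.

Let $X_j+j$ and $Y_j$ be the numbers of loads on lanes 2 and 3 up to period $2j$. Then

$$z[2,2j]=e_1X_j-e_2Y_j,\qquad z[2,2j-1]=z[2,2j]+W_n-W_j.$$

The storage constraints of stock 2 thus amount to $0\le e_1X_j-e_2Y_j\le W_j$. Lane 2 must carry at least one load in period $2j-1$, since otherwise $z[2,2j]\le W_{j-1}-e_1<0$. Hence the feasible schedules of lanes 2 and 3 are exactly the solutions of (13).

Finally, put $F=n+\sum_{j\ge1}q_j$, and choose $0\le r<M$ with $r\equiv-n-B\pmod M$. Stock 1 starts at $e_1F$, which suffices for every such schedule. Its capacity is $e_1(F+r)$. Lane 1 may carry up to $F+r$ loads in period $2n+1$. In period $2n+2$, the demand at stock 1 equals its capacity.

Lane 1 must therefore fill stock 1 exactly, by delivering $e_1(r+n+X_n)$. This is possible if and only if (15) holds. □

### 5.4 Costs of Both Signs

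The next proof uses two families of nested absolute values with opposite perturbations. They are modeled on the counting networks of Zadeh [21] and their use by Disser and Skutella [6]. The additional ingredient is that the two lot sizes can cancel the large convex cost of these families.

**Theorem 5.4** *It is NP-hard to minimize a linear function over a monotone system (1) with two lot sizes and no continuous variables.*

**Proof.** We reduce from Partition [9]: given positive integers $w_1,\dots,w_n$, is $\sum_js_jw_j=0$ for some $s\in\{-1,1\}^n$?

Apply Lemma 5.2 with $K=6+4\sum_jw_j$, $M=2$ and all $\omega_j=0$. Start from (13), and write its solutions as in (14). Put

$$g_j=q_j/2,\qquad s_j=2\xi_j-1,\qquad G_j=\sum_{i\ge j}g_i,\qquad S_j=\sum_{i\ge j}s_ig_i,$$

with $G_{n+1}=S_{n+1}=0$. For $1\le j\le n$, we then have

$$X_n-X_{j-1}=G_j+S_j,\qquad g_j>G_{j+1}+\sum_iw_i,\qquad|S_j|\le g_{j-1}.\tag{16}$$

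Let $A$ and $A'$ each be an integer constant, or a variable counted in lots of size $e_1$ plus an integer constant. The *fold* of $A$ and $A'$ consists of two new variables $\overline A$ and $\underline A$, counted in lots of size $e_1$, with

$$\overline A\ge A,\qquad\overline A\ge A',\qquad\underline A\le A,\qquad\underline A\le A'.$$

These constraints are monotone. The *length* $\overline A-\underline A$ of the fold is at least $|A-A'|$, and equality is attainable. All new variables receive bounds of polynomial encoding length that are wide enough for the solutions described below.

Put $\kappa_j=2^{n+1-j}$. For each of the two signs $\pm$, we build a family of $n+1$ folds. The first is the fold of $X_n$ and $G_1$. If the $j$-th has variables $\overline A,\underline A$, the next is the fold of $\overline A$ and $\underline A+g_j\pm w_j$. Their lengths satisfy

$$\tau_1^\pm\ge|S_1|,\qquad\tau_{j+1}^\pm\ge|\tau_j^\pm-(g_j\pm w_j)|\qquad(j=1,\dots,n).\tag{17}$$

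Each family contributes $\sum_{j=1}^{n+1}\kappa_j\tau_j^\pm$ to the objective.

For fixed $s$, this contribution is smallest when (17) holds with equality. Indeed, let $\sigma_j\ge0$ be the slack in the inequality for $\tau_j^\pm$, and let $\hat\tau_j^\pm$ be the values obtained without slack. By induction, $|\tau_j^\pm-\hat\tau_j^\pm|\le\sum_{i\le j}\sigma_i$, and hence

$$\tau_j^\pm-\hat\tau_j^\pm\ge\sigma_j-\sum_{i<j}\sigma_i.$$

The claim follows because $\kappa_j>\sum_{i>j}\kappa_i$.

By (16), the number $S_j\mp\sum_{i<j}s_iw_i$ has sign $s_j$ for $j\le n$. Induction on $j$ then gives

$$\hat\tau_j^\pm=\Big|S_j\mp\sum_{i<j}s_iw_i\Big|\qquad(j=1,\dots,n+1).$$

In particular, $\hat\tau_j^++\hat\tau_j^-=2|S_j|$ for $j\le n$. The least total contribution of the two families is therefore

$$2\sum_{j=1}^n\kappa_j|S_j|+2\Big|\sum_{i=1}^ns_iw_i\Big|.\tag{18}$$

It remains to cancel the first sum. For $j=1,\dots,n$, add integer variables $X'_j,Y'_j$ with

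$$0\le X'_j-X_{j-1}\le q_{j-1},\qquad0\le e_1X'_j-e_2Y'_j\le W_{j-1}+\eta_{j-1}.$$

By Lemma 5.2(c), the possible values of $X'_j$ are exactly $X_{j-1}$ and $X_{j-1}+2g_{j-1}$. Add the fold of $X_n-G_j+g_{j-1}$ and $X'_j$, and charge $2\kappa_j$ times its length. By (16), its least length is

$$\min\{|S_j+g_{j-1}|,\ |S_j-g_{j-1}|\}=g_{j-1}-|S_j|.$$

Adding these charges to (18), the least objective value for fixed $s$ is

$$2\sum_{j=1}^n\kappa_jg_{j-1}+2\Big|\sum_{i=1}^ns_iw_i\Big|.$$

The first term is a constant. The optimum equals it if and only if the Partition instance has a solution. □

## 6 Conclusion

For inequalities $\pm y_i\pm y_k\ge b$ over bounded variables, feasibility is polynomial with two lot sizes and NP-complete with three. For difference constraints with two lot sizes, nondecreasing objectives can be minimized in polynomial time, whereas general linear objectives are NP-hard.

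For direct shipments, this means that general integer trip counts are not by themselves an obstacle. A serial or assembly chain with one ship size per lane, two sizes overall and non-speculative costs can be planned exactly in polynomial time, however many stages, periods and trips it has. A third ship size can make even feasibility hard.

Two questions are left open. First, the system in Theorem 5.4 is not a serial chain, so we do not know the complexity of a three-stage chain with two lanes and speculative costs. Second, our running time is a polynomial of high degree, and we have not implemented the method. Since every jump is a valid bound implication, partial tables could be used in a branch-and-cut code. Whether this pays off on instances such as those of [15] remains to be tested.
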